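# Peer Sampling Serum: Accurate Histograms from Bayesian Agents without Truthful Reports or a Common Prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Peer Truth Serum makes a histogram of unverifiable reports converge to the true distribution of observations. With three or more answers, its guarantee needs a common informed prior and self-predicting belief updates. We ask what becomes possible if no agent is ever required to be truthful. We replace the denominator of the payment by random noise and draw the reference report from the limiting histogram. Reporting a sample from one's posterior is then a strict equilibrium with an accurate histogram, for two kinds of Bayesian agents. The first have priors that are on average no worse than the histogram, and retain some uncertainty. The second are fully rational and have mutually absolutely continuous private priors, whose distribution is known to them but not to the center; here accuracy holds for almost every true distribution. If these priors have bounded density ratios and keep all answer probabilities away from zero, a variant has mean squared error $O(T^{-1/2})$ after $T$ reports. In the worst case, no mechanism in which agents act only on their posterior beliefs achieves a better order.

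## 1 Introduction

Tukey advised analysts to prefer "an approximate answer to the right question" to an exact answer to the wrong one [17]. For a center that collects sensor readings, ratings or opinions, the right question is usually how the observations are distributed. Most incentive mechanisms aim at something stronger, namely to learn what each individual has observed.

Faltings, Jurca and Radanovic [1] separate these two goals. They call a mechanism *asymptotically accurate* if the histogram $R$ of reports converges to the distribution $Q$ of observations. Their Peer Truth Serum (PTS) pays $1/R[r]$ for a report $r$ that matches the report of a peer, and it tolerates certain lies while $R$ is far from the agents' prior.

Truthfulness nevertheless remains the basis of their theory. For deterministic payments and locally constant pure strategies, they argue that accuracy requires truthful reports once $R$ is close to the prior [1, Proposition 2]. From this they derive impossibility results for unrestricted updates, for uninformed priors and, with at least three answers, for priors that differ between agents [1, Theorems 3 and 4, Proposition 8].

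We ask whether an accurate histogram needs any truthful agents at all. For Bayesian agents it does not. The average of a Bayesian agent's posteriors is her prior. A crowd that reports *samples from its posteriors* therefore preserves a correct histogram, however often individual reports differ from observations. We show that such a crowd also corrects a wrong histogram, and that the corrected histogram can supply the incentive to report in this way.

## 2 Related Work

Peer prediction [4] is truthful when the center knows a common prior. The Bayesian Truth Serum [5] hides this prior from the center, but asks for predictions as well as answers. No mechanism that asks only for an answer is truthful for all belief models [6]. Witkowski and Parkes [7] handle private priors by contacting each agent both before and after her observation.

Accuracy in spite of lies goes back to the binary opinion poll of Jurca and Faltings [2], which [1] extends. Radanovic and Faltings [3] removed the self-predicting condition by searching for a denominator that makes PTS truthful, at the cost of $O(\log T)$ dishonest reports. Their agents share one belief model, and the center must know how fine the search has to be.

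Scoring against a late, well-informed reference is the idea behind the self-resolving prediction markets of Srinivasan, Karger and Chen [8]. Those markets assume a common prior and collect probabilities. We collect one answer per agent and allow priors to differ.

In social learning, payoffs depend directly on the true state. There, unobserved types can confound learning forever [9], sufficiently diverse private values restore it [10], and noise makes it slow [11]. Our random payments play the role of the private values in [10]. The additional difficulty is to exclude confounding when both the state and the private priors are multidimensional.

We borrow several tools: the exponential race of choice theory [12], the monotonicity of the EM algorithm [13], divergence as a potential for recursive estimates [14], randomized debiasing [15], and the two-point method for lower bounds [16].

## 3 Contributions

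We make three contributions.

The first is the *Peer Sampling Serum*, a mechanism that asks for a single answer and uses no knowledge of beliefs. It is asymptotically accurate under either of the two Bayesian belief structures in Section 4.2. Neither requires a common prior or self-prediction, and the second does not require informed priors. This does not contradict [1], because our payments are random and our reference report comes from later rounds.

The second is a converse. Consider stationary mechanisms whose reference the agents regard as a sample from $Q$, and require accuracy under the first belief structure. With three or more answers, payments must be random. With four or more, the report distribution must be affine in the posterior near $R$, which rules out truthfulness.

The third is the price of private priors. For regular populations (Definition 2) whose agents act on their posterior beliefs, the best worst-case mean squared error is of order $T^{-1/2}$, whereas honest reports would give $1/T$. Our mechanism attains this order, and neither longer messages nor knowledge of the population can improve it.

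## 4 Setting

### 4.1 Reports and histograms

Let $X=\{1,\dots,N\}$ with $N\ge2$, and let $\Delta$ be the set of fully mixed distributions on $X$. Distributions are row vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.

In round $t=1,2,\dots$, a new risk-neutral agent makes an independent observation $o\sim Q$, where $Q\in\Delta$ is unknown. She submits one report $r\in X$, which is published. The histogram $H^t$ starts with all entries equal to 1 and accumulates the reports of the *counted* rounds. Its normalization is $R^t$. We write $R$ for the value seen by the current agent.

### 4.2 Agent Beliefs

A *belief* is a probability measure $\nu$ over the possible values $q\in\Delta$ of $Q$. It determines a prior and a posterior for another agent's observation:
$$Pr[y]=E_\nu\,q[y],\qquad Pr[y|o]=\frac{E_\nu\big(q[o]\,q[y]\big)}{Pr[o]}.$$
Such an update need not be *self-predicting*: the ratio $Pr[y|o]/Pr[y]$ need not be largest at $y=o$.

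**Definition 1.** A belief is *$\lambda$-open* if $\mathrm{Var}_{q\sim\nu}\big(\sum_xq[x]f(x)\big)\ge\lambda\,\mathrm{Var}_{x\sim Pr}f(x)$ for every $f:X\to\mathbb R$.

For example, a Dirichlet belief of total weight $w$ is $1/(w+1)$-open. We measure the error of a distribution $S$ by $D(S)=\sum_xQ[x]\log(Q[x]/S[x])$.

**Belief structure 1 (informed agents).** Each agent's belief is drawn before her observation, from a law that may depend on $Q$ and on the earlier rounds. After every history, this law satisfies two conditions.

- Priors are on average no worse than the histogram: $E\,D(Pr)\le D(R)$.
- For every $\epsilon>0$ there is a $\lambda>0$, independent of the history, such that whenever $D(R)\ge\epsilon$, the belief is $\lambda$-open with probability at least $\lambda$.

The first condition holds if agents adopt $R$ as their prior, or if each $Pr[x]$ lies between $R[x]$ and $Q[x]$. It also allows some agents to be badly misinformed. The second allows agents to become certain as $R$ approaches $Q$. This structure is incomparable with that of [1], which permits non-Bayesian updates and priors that overshoot $Q$ arbitrarily.

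**Belief structure 2 (rational agents with private priors).** Each agent has a private type $\theta$, drawn from a distribution $\mu$ independently of everything else. Type $\theta$ starts with the belief $g_\theta\pi$. Here $\pi$ is an arbitrary probability measure on $\Delta$, and $g_\theta>0$ is a density, jointly measurable in $\theta$ and $q$. Agents know $\mu$ and the family of beliefs, and apply Bayes' rule to all earlier reports. The center knows none of these objects. Unless stated otherwise, probabilities in this structure are taken with $Q\sim\pi$.

**Definition 2.** A population of structure 2 is *$B$-regular* if $\sup g_\theta\le B\inf g_\theta$ for all $\theta$, and $\pi$-almost every $q$ has all entries at least $1/B$.

### 4.3 Solution concepts

For structure 1 we use ex-post subjective equilibrium, following [1, 7]. An agent's report must be optimal under her own belief about $Q$, whichever admissible population she associates with each value of $Q$.

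For structure 2 we use perfect Bayesian equilibrium. Later agents draw no inference from a report that had probability zero.

An equilibrium is *strict* if the prescribed report is the unique best response for almost every draw of the center's randomness.

## 5 Peer Sampling Serum

**Definition 3.** In each round of the *Peer Sampling Serum* (PSS), the center announces a scale $\rho\in(0,1]$. It draws independent standard exponential variables $W[1],\dots,W[N]$ and shows them only to the current agent. Her payment is
$$\tau(r,rr)=\frac{C}{W[r]}\Big(\mathbf 1_{r=rr}-(1-\rho)R[r]\Big),\qquad C=\min_xW[x].$$
The reference $rr$ is drawn from $R^\infty=\lim_tR^t$, or uniformly if this limit does not exist. There are two versions.

- In the *plain* version, every round has $\rho=1$ and is counted.
- In the *probing* version, odd rounds have $\rho=1$ and are counted. An even round $t$ is not counted. It has $\rho=2^{-j}$, where $j\in\{0,\dots,\lfloor\frac14\log_2t\rfloor\}$ is drawn with probability proportional to $4^j$.

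Payments lie in $[-1,1]$, and substituting $R$ for $W$ gives back the PTS payment. The reference idealizes a randomly chosen participant of a long poll. Proposition 1 shows how to pay in finite time when the population is regular.

The *sampling strategy* of an agent with posterior $p=Pr[\cdot|o]$ reports the $r$ that maximizes $(p[r]-(1-\rho)R[r])/W[r]$.

**Lemma 1.** *The maximizer is almost surely unique. It is the best response of any agent who believes that $R^\infty=Q$ whatever she reports. If $p\ge(1-\rho)R$ entrywise, its distribution is*
$$R+(p-R)/\rho.\tag{1}$$
*In particular, it is a sample from $p$ when $\rho=1$.*

**Proof:** Put $u=p-(1-\rho)R$. Such an agent expects the payment $Cu[r]/W[r]$. The entries of $u$ sum to $\rho>0$, so she minimizes $W[r]/u[r]$ over the answers with $u[r]>0$. These variables are independent exponentials with rates $u[r]$. Their minimum is almost surely unique, and is attained at $r$ with probability proportional to $u[r]$. QED.

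**Example 1.** Let $N=3$, and let $R=Q$ be uniform. Suppose that agents consider $(0.5,0.4,0.1)$, $(0.4,0.4,0.2)$ and $(0.1,0.2,0.7)$ equally likely. Their prior is uniform, and their posteriors are as follows.

| Observation | Answer 1 | Answer 2 | Answer 3 |
|---|---|---|---|
| $o=1$ | 0.42 | 0.38 | 0.20 |
| $o=2$ | 0.38 | 0.36 | 0.26 |
| $o=3$ | 0.20 | 0.26 | 0.54 |

Under PTS, the best response to an honest peer is never answer 2, so these responses would spoil a correct histogram. Under the plain PSS, each agent samples from her row. Only 44% of the reports equal the observation, but the columns sum to one, so the reports have distribution exactly $Q$.

## 6 Feasibility results

By Lemma 1, sampling is an equilibrium if it makes the histogram converge to $Q$ after every history. For informed agents, the reason is that a round of sampling acts like a step of the EM algorithm.

**Theorem 1.** *Under belief structure 1, sampling is a strict ex-post subjective equilibrium of either version of PSS, and $R^t\to Q$ almost surely for every $Q\in\Delta$.*

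**Proof:** see Section 9.1.

Rational agents have no outside source of information about $Q$. They must learn from reports that mix observations with unknown priors, and these mixtures might cease to be informative before $Q$ is known. A trace computation excludes this.

**Theorem 2.** *Under belief structure 2, sampling is a strict perfect Bayesian equilibrium of either version of PSS, and $R^t\to Q$ almost surely for $\pi$-almost every $Q$.*

**Proof:** Suppose that all agents sample. Let $\mathcal F_t$ be generated by the scales and reports of the first $t$ rounds. For $t\le\infty$, let $\pi_t$ be the conditional law of $Q$ given $\mathcal F_t$. All types use the same likelihood, so the belief of type $\theta$ is proportional to $g_\theta\pi_t$. Let $P_{\theta,t}$ be the stochastic matrix whose rows are the posteriors $Pr[\cdot|x]$ of this belief, and put
$$A_t=\int P_{\theta,t}\,d\mu(\theta).$$
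Given $Q$ and $\mathcal F_t$, a counted report in round $t+1$ has distribution $QA_t$.

For each $\theta,x,y$, the martingale $\int g_\theta(q)q[x]q[y]\,d\pi_t$ converges almost surely to the corresponding integral against $\pi_\infty$, which is finite and positive. By Fubini's theorem, almost surely $P_{\theta,t}\to P_{\theta,\infty}$ for $\mu$-almost every $\theta$. Hence $A_t\to A_\infty$. The strong law for bounded martingale differences now gives
$$R^t\to R^\infty=QA_\infty.$$

Both $R^\infty$ and $A_\infty$ are $\mathcal F_\infty$-measurable. Thus $\pi_\infty$ is almost surely carried by the affine set $\{q:qA_\infty=R^\infty\}$. Each row of $A_\infty$ is an average of points of this set, so every row of $A_\infty^2$ equals $R^\infty$. It follows that $A_\infty$ has only one nonzero eigenvalue, counted with multiplicity. Since $A_\infty$ is stochastic, its trace is 1.

On the other hand, computing moments under the limiting belief of each type,
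$$\operatorname{tr}A_\infty=\int\sum_x\frac{E_\theta\,q[x]^2}{E_\theta\,q[x]}\,d\mu=1+\int\sum_x\frac{\mathrm{Var}_\theta\,q[x]}{E_\theta\,q[x]}\,d\mu.$$
So the limiting belief of almost every type is a point mass. Because $g_\theta>0$, the same holds for $\pi_\infty$, and this point must be $Q$. All rows of $A_\infty$ therefore equal $Q$, and $R^\infty=Q$.

Finally, consider any finite history, possibly containing deviations. The likelihood that agents assign to it is a product of nonzero linear forms in $q$ with nonnegative coefficients. It is therefore bounded and positive on $\Delta$. The argument above applies to the continuation, with $\pi$ replaced by an equivalent measure. Every agent's posterior belief is absolutely continuous with respect to $\pi$, so she is certain that $R^\infty=Q$ whatever she reports. Lemma 1 completes the proof. QED.

We now show that sampling is close to being forced. Call a mechanism *stationary* if it has the following properties.

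- It counts every report.
- It shows each agent a freshly drawn payment matrix $\tau(r,rr)$, whose law depends only on $R$ and is weakly continuous in $R$.
- The rows of this matrix are almost surely distinct.

PTS and the plain PSS are both stationary. Suppose that agents best respond to a reference that they regard as a sample from $Q$, breaking ties by a fixed rule. Write $F_R(p)$ for the resulting report distribution of an agent with posterior $p$.

**Theorem 3.** *Suppose that, under these responses, a stationary mechanism has $R^t\to Q$ in probability for every $Q$ and every population of structure 1 with $Pr=R$.*

*a) If $N\ge3$, the payment matrix cannot be deterministic at any $R$ with distinct entries.*

*b) If $N\ge4$, then for every $R$ there is a matrix $L$ such that $F_R(p)=R+(p-R)L$ for almost every $p$ near $R$.*

*c) If $N\ge4$ and payments have the form $f(rr)+\mathbf 1_{r=rr}/W[r]$ for some positive random vector $W$, then $L$ can be taken to be a scalar, as in (1).*

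**Proof:** see Section 9.2.

Part b) reverses the conclusion of [1, Proposition 2]. If accuracy is required for all Bayesian updates, an agent whose observation barely moves her belief must report almost independently of that observation.

## 7 Optimality of the Peer Sampling Serum

Rational agents react less to their own observations as they learn. The probing rounds compensate for this, because (1) magnifies the difference between $p$ and $R$ by $1/\rho$. The center does not know the right magnification, so it draws one at random. Later agents learn from the probes, and the counted rounds transfer their knowledge to the histogram.

**Theorem 4.** *For every $B$-regular population, the sampling equilibrium of the probing PSS satisfies*
$$E|R^T-Q|^2\le K_0/\sqrt T\qquad\text{for all }T\ge1,$$
*where $K_0$ depends only on $N$ and $B$. The same holds for the continuation after any history, with $K_0$ depending also on the length of that history.*

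**Proof:** see Section 9.3.

Call a strategy *belief-based* if it depends on the agent's type and observation only through her posterior belief about $Q$. Given $Q$, her type and observation are independent of those of all other agents. Hence, when each agent sends one message after observing, a unique best response is always belief-based.

**Theorem 5.** *Let $B\ge2N$. For every $T$ there is a $B$-regular population with the following property. For any mechanism that consults $T$ agents who use belief-based strategies, every estimate $\hat Q$ satisfies*
$$E|\hat Q-Q|^2\ge\frac1{36N^2\sqrt T}.$$
*This holds even if the center knows the population and uses arbitrary messages and payments.*

**Proof:** see Section 9.4.

Thus, for fixed $N$ and $B\ge2N$, an error of $\epsilon$ costs $\Theta(\epsilon^{-4})$ reports in the worst case, compared with $\Theta(\epsilon^{-2})$ honest ones. The lower bound does not cover mechanisms that question agents before they observe, as in [7].

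The rate also lets the center settle its payments in finite time, using the debiasing device of [15].

**Proposition 1.** *For $B$-regular populations, the probing PSS can pay agent $t$ in a random round with mean $3t$, while keeping the same strict equilibrium. Payments then have finite expectation, but are unbounded and may be negative.*

**Proof:** After her report, draw $k\ge1$ with probability $3\cdot4^{-k}$. In round $2^kt$, pay her with $\mathbf 1_{r=rr}$ replaced by $Z[r]$, where
$$Z=R^t+\tfrac{4^k}{3}\big(R^{2^kt}-R^{2^{k-1}t}\big).$$
The likelihood of her report varies by a factor of at most $B$ on the support of $\pi$. So, whatever she reports, her posterior belief has density at most $B^3$ with respect to $\pi_t$. By Theorem 4, the sum $\sum_kE|R^{2^kt}-R^{2^{k-1}t}|$ is finite under her belief. Her expectation of $Z$ therefore telescopes to her expectation of $Q$, and all expected payments are unchanged. Finally, $E\,2^kt=3t$. QED.

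## 8 Conclusions

An accurate histogram does not need truthful agents. Random payments and a late reference make Bayesian agents report samples from their posteriors, with the following guarantees.

| Population | Guarantee |
|---|---|
| Informed on average, with open beliefs | Accurate for every $Q$ (Theorem 1) |
| Rational, with equivalent private priors | Accurate for almost every $Q$ (Theorem 2) |
| Rational and $B$-regular | Optimal worst-case order of error among belief-based strategies (Theorems 4 and 5) |

Like PTS, the mechanism also has uninformative equilibria, and we have not modeled the cost of observing. We do not know whether a reference from the same round can achieve the guarantees of Theorems 2 and 4.

## 9 Proofs

Throughout, $Q_{\min}=\min_xQ[x]$.

### 9.1 Proof of Theorem 1

In a counted round, an agent with belief $\nu$ reports according to $S=\sum_oQ[o]\,Pr[\cdot|o]$.

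**Lemma 2.** *We have $D(S)\le D(Pr)$. If $\nu$ is $\lambda$-open, then*
$$D(Pr)-D(S)\ge\tfrac12\lambda Q_{\min}\big(1-e^{-D(Pr)}\big).$$

**Proof:** The functions $\ell_y(q)=q[y]/Pr[y]$ and $\ell=\sum_yQ[y]\ell_y$ are probability densities with respect to $\nu$, and $S[y]/Pr[y]=E_\nu(\ell_y\ell)$. By Jensen's inequality,
$$D(Pr)-D(S)=\sum_yQ[y]\log E_\nu(\ell_y\ell)\ge\sum_yQ[y]\,E_\nu(\ell_y\log\ell)=E_\nu(\ell\log\ell)\ge0.$$
Put $\chi=\sum_xQ[x]^2/Pr[x]-1$. Then $\ell\le\max_xQ[x]/Pr[x]\le M$, where $M=(1+\chi)/Q_{\min}$. On $[0,M]$ we have $z\log z\ge z-1+(z-1)^2/(2M)$. Openness, applied to $f=Q/Pr$, gives $\mathrm{Var}_\nu\ell\ge\lambda\chi$. Hence
$$E_\nu(\ell\log\ell)\ge\frac{\lambda Q_{\min}}2\cdot\frac{\chi}{1+\chi}.$$
The claim follows from $D(Pr)\le\log(1+\chi)$, which is again Jensen's inequality. QED.

**Proof of the theorem:** Consider a counted round that starts with a histogram $H$ of total mass $n$. The report $r$ changes $D(R)$ by
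$$\log\Big(1+\frac1n\Big)-Q[r]\log\Big(1+\frac1{H[r]}\Big)\le-\frac1n\Big(\frac{Q[r]}{R[r]}-1\Big)+\frac1{2H[r]^2}.$$
Over all rounds, the last terms sum to at most $N\sum_{j\ge1}1/(2j^2)<N$. Let $\Phi_t$ be $D(R^t)$ minus the sum of these terms up to round $t$. Then $\Phi_t\ge-N$.

Put $u=D(R)-D(Pr)$ and $w=D(Pr)-D(S)\ge0$. Given the agent's belief, Jensen's inequality yields
$$E\,\frac{Q[r]}{R[r]}-1=\sum_xQ[x]\frac{S[x]}{R[x]}-1\ge e^{u+w}-1\ge u+w+\tfrac12\max(u,0)^2.$$
By assumption, $u$ has nonnegative mean given the history. So $\Phi_t$ is a supermartingale, and both $\Phi_t$ and $D(R^t)$ converge almost surely.

Suppose that $D(R)\ge\epsilon$ and the belief is $\lambda$-open. Then either $u\ge\epsilon/2$ or $D(Pr)\ge\epsilon/2$. Using Lemma 2 in the second case, we get $w+\frac12\max(u,0)^2\ge c$ for a constant $c=c(\epsilon,\lambda,Q)>0$. Thus $\Phi$ falls by at least $\lambda c/n$ in conditional expectation whenever $D(R)\ge\epsilon$.

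The sum of $1/n$ over such rounds is therefore almost surely finite. The sum over all counted rounds diverges, so $\lim D(R^t)\le\epsilon$. Since $\epsilon$ is arbitrary, $R^t\to Q$.

The argument works from any starting history and for every $Q$. Lemma 1 then gives the equilibrium claim. QED.

### 9.2 Proof of Theorem 3

Fix a distribution $Q$. We study $F_R$ at $R=Q$. Let $V=\{k\in\mathbb R^N:\sum_yQ[y]k_y=0\}$. For small $k\in V$, put $\varphi(k)=F_Q(p)$, where $p[y]=Q[y](1+k_y)$.

**A functional equation.** Take $0<\epsilon<Q_{\min}^2/4$. Let $\Omega$ be the set of positive semidefinite matrices $\Gamma$ with kernel spanned by $Q$ and trace less than $\epsilon$. With the entries above the diagonal as coordinates, $\Omega$ is open and convex. Write $\Gamma_x\in V$ for row $x$ of $\Gamma$. We claim that
$$\sum_xQ[x]\,\varphi(\Gamma_x)=Q\qquad\text{for almost every }\Gamma\in\Omega.\tag{2}$$

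By the spectral decomposition, there is a random vector $\xi$ with mean zero, entries summing to zero, $|\xi|\le\sqrt\epsilon$, and covariance entries $Q[x]Q[y]\Gamma_{xy}$. When $|R-Q|<Q_{\min}/2$, let agents believe that $q=R+\xi$. Otherwise, give them the Dirichlet belief with mean $R$ and total weight 1. All these beliefs have prior $R$ and are $\lambda$-open for one fixed $\lambda>0$. As $R\to Q$, the posterior $Pr[y|x]$ tends to $Q[y](1+\Gamma_{xy})$.

Since payment rows are distinct, Fubini's theorem shows that at $R=Q$, ties have probability zero for almost every $p$. At such a $p$, weak continuity makes $F$ jointly continuous at $(Q,p)$. For almost every $\Gamma$, this applies to all $N$ limiting posteriors. As $R^t\to Q$ in probability, the distribution of the report in round $t$ tends to the left side of (2). So does $E\,R^t$, which also tends to $Q$. This proves (2).

**The possible rows.** As $\Gamma$ ranges over $\Omega$, its row $x$ ranges over the open convex set
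$$U_x=\{k\in V:|k|^2<\epsilon k_x\}.$$
Indeed, $\Gamma_{xx}>0$ and $\Gamma_{yy}\ge\Gamma_{xy}^2/\Gamma_{xx}$ give one inclusion. For the other, add to $k^\top k/k_x$ a small positive semidefinite matrix whose kernel is spanned by $Q$ and the $x$-th unit vector.

The sets $U_x$ cover a punctured neighborhood of 0, since $\max_xk_x\ge Q_{\min}\max_x|k_x|$ on $V$. For distinct $x,y,w$ and small $s>0$, the intersection $U_x\cap U_y$ contains the point
$$k_x=k_y=s,\qquad k_w=-s\,\frac{Q[x]+Q[y]}{Q[w]},\qquad\text{all other entries }0.\tag{3}$$

**Part a).** With a deterministic payment matrix, each $\varphi(\Gamma_x)$ is concentrated on one answer. By (2), the resulting map $X\to X$ preserves $Q$. It is a bijection because $Q$ is fully mixed, and the identity if the entries of $Q$ are distinct. So the report is $x$ almost everywhere on $U_x$. This is impossible, because $U_1\cap U_2$ is open and nonempty.

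**Part b).** We treat each component of $\varphi$ separately and differentiate in the sense of distributions. On $U_x$, use the coordinates $(k_y)_{y\ne x}$.

For distinct $x,y,z$, only row $x$ depends on both $\Gamma_{xy}$ and $\Gamma_{xz}$. Differentiating (2) in these two variables gives $\partial_y\partial_z\varphi=0$ on $U_x$. By convexity of $U_x$, it follows that $\partial_y^2\varphi=Q[y]\,\psi_{xy}(k_y)$ for a distribution $\psi_{xy}$ in one variable. Differentiating (2) twice in $\Gamma_{xy}$ gives
$$\psi_{xy}=-\psi_{yx}.\tag{4}$$

The Hessian of $\varphi$ on $U_x$ is thus $\sum_{z\ne x}Q[z]\,\psi_{xz}(k_z)\,dk_z^2$. The $N$ forms $dk_z^2$ are linearly independent on $V$. To see this, evaluate a relation $\sum_za_z\,dk_z^2=0$ on vectors with two nonzero entries. This gives $a_x/Q[x]^2+a_y/Q[y]^2=0$ for all pairs, which forces $a=0$.

Comparing the two expressions for the Hessian on $U_x\cap U_y$ therefore gives $\psi_{xz}(k_z)=\psi_{yz}(k_z)$ there. Since $N\ge4$, we can choose $w\ne z$ in (3), so this identity holds in a neighborhood of $k_z=0$. Combining it with (4), near 0 we have
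$$\psi_{xz}=\psi_{yz}=-\psi_{zy}=-\psi_{xy}=\psi_{yx}=\psi_{zx}=-\psi_{xz}.$$

So all these distributions vanish near 0. Within a small ball around 0, $\varphi$ is then almost everywhere affine on each $U_x$. The affine functions agree because of the overlaps (3). Finally, $\sum_xQ[x]\Gamma_x=0$, so (2) shows that the constant term is $Q$.

**Part c).** By b), we can write $F(p)=F_Q(p)=pM$ almost everywhere near $Q$, for some matrix $M$. Substitute $p[x]=e^{u_x}/\sum_ye^{u_y}$. Then $F$ is almost everywhere the gradient of the finite convex function
$$u\mapsto E\Big(\max_x\big(u_x-\log W[x]\big)-\max_x\big(-\log W[x]\big)\Big).$$
Symmetry of its Jacobian gives, for $x\ne y$,
$$p[y]\big((pM)[x]-M_{yx}\big)=p[x]\big((pM)[y]-M_{xy}\big).$$
This polynomial identity extends to the whole hyperplane $\sum_xp[x]=1$. Setting $p[x]=0$ shows that $(pM)[x]-M_{yx}=\kappa_xp[x]$ for some constant $\kappa_x$. Substituting back gives $\kappa_x=\kappa_y$. Hence $F(p)=Q+\kappa(p-Q)$. QED.

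### 9.3 Proof of Theorem 4

We use the notation from the proof of Theorem 2. Let $m_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$, and put $\sigma_t^2=\operatorname{tr}\Sigma_t$. The following lemma makes the trace argument quantitative.

**Lemma 3.** *In a $B$-regular population, $\|\Sigma_tA_t\|\ge\sigma_t^4/(B^{10}N^4)$.*

**Proof:** Drop the index $t$, and assume $\sigma>0$. The belief of type $\theta$ has density in $[1/B,B]$ with respect to $\pi_t$. Its covariance therefore satisfies $\Sigma/B\preceq\Sigma_\theta\preceq B\Sigma$. Let $\Lambda_\theta$ be the diagonal matrix with entries $1/Pr_\theta[x]\in[1,B]$, and put $G=\int\Lambda_\theta\Sigma_\theta\,d\mu$.

Since $Pr_\theta[y|x]=Pr_\theta[y]+(\Lambda_\theta\Sigma_\theta)_{xy}$, the matrix $A-G$ has identical rows. The rows of $\Sigma$ sum to zero, so $\Sigma A=\Sigma G$.

We have $\|G\|\le B^2\sigma^2$ and $\operatorname{tr}G\ge\sigma^2/B$. Thus $G$ has an eigenvalue of modulus at least $\sigma^2/(BN)$, and
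$$\frac{\sigma^4}{(BN)^2}\le\|G^2\|\le B\sup_\theta\|\Sigma_\theta G\|.$$
Moreover, $\Sigma_\theta^2\preceq B\sigma^2\Sigma_\theta\preceq B^2\sigma^2\Sigma$, so
$$\|\Sigma_\theta G\|^2\le B^2\sigma^2\|G^\top\Sigma G\|\le B^4\sigma^4\|\Sigma G\|.$$
Squaring the first display and inserting the second proves the lemma. QED.

**Proof of the theorem:** Put $a_t=E\sigma_t^2$. Then $a_0\le1$ and $a_{t-1}-a_t=E|m_t-m_{t-1}|^2\ge0$. Below, $c_1,c_2,c_3$ are positive constants that depend only on $N$ and $B$.

Any posterior $p$ in round $t$ is the mean of a measure proportional to $g_\theta(q)q[o]\,\pi_{t-1}$. This measure has density at most $B^2$ with respect to $\pi_{t-1}$. Hence, for every $\mathcal F_{t-1}$-measurable vector $z$,
$$|p-z|^2\le B^2\,E\big(|Q-z|^2\,\big|\,\mathcal F_{t-1}\big).\tag{5}$$

**Learning from a probe.** Let $t$ be even. Put
$$v^2=E\big(|Q-R^{t-1}|^2\,\big|\,\mathcal F_{t-1}\big),\qquad Y=v^2+t^{-1/2}.$$
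By (5), every entry of $p-(1-\rho)R=\rho p+(1-\rho)(p-R)$ is at least $\rho/B-Bv$. So (1) applies to all types and observations whenever $\rho\ge\min(1,B^2v)$.

For such a scale, the conditional covariance between $Q$ and $\mathbf 1_{r=y}$ is column $y$ of $\Sigma_{t-1}A_{t-1}/\rho$. On report $y$, the mean $m$ moves by this column divided by the probability of $y$. The expected squared move is therefore at least $\|\Sigma_{t-1}A_{t-1}\|^2/\rho^2$.

Let $\rho_*$ be the smallest available scale that is at least $\min(1,B^2v)$. Then $\rho_*\le2B^2\sqrt Y$, and $\rho_*$ is drawn with probability at least $\frac34t^{-1/2}\rho_*^{-2}$. Lemma 3 gives
$$a_{t-1}-a_t\ge\frac{c_1}{\sqrt t}\,E\frac{\sigma_{t-1}^8}{Y^2}\ge\frac{c_1}{\sqrt t}\cdot\frac{a_{t-1}^4}{(EY)^2}.\tag{6}$$
The last step uses the inequalities of Hölder and Jensen:
$$E\sigma^2\le\big(E(\sigma^8/Y^2)\big)^{1/4}\big(EY^{2/3}\big)^{3/4}\le\big(E(\sigma^8/Y^2)\big)^{1/4}(EY)^{1/2}.$$

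**Error of the histogram.** Let $p_s$ be the posterior in round $s$, and $\mathbf e_s$ the unit vector of the report. For even $t$,
$$\Big(N+\frac t2\Big)(R^{t-1}-Q)=(H^0-NQ)+\sum_{s<t\text{ odd}}(\mathbf e_s-p_s)+\sum_{s<t\text{ odd}}(p_s-Q).$$
The first term has norm at most $2N$. The first sum consists of martingale differences with second moment at most 1. By (5) with $z=m_{s-1}$, each term of the second sum has $L^2$ norm at most $(B+1)\sqrt{a_{s-1}}$. Since $\sum_{s\le t}s^{-1/4}\le\frac43t^{3/4}$, for every $K\ge1$ we obtain
$$a_s\le\frac K{\sqrt{s+1}}\ \text{ for all }s<t\quad\Longrightarrow\quad EY\le\frac{c_2K}{\sqrt t}.\tag{7}$$

**Induction.** We show that $a_t\le K/\sqrt{t+2}$ for all even $t$, provided $K\ge2$ is large enough. This holds for $t=0$. Suppose it holds for all even indices below $t$. By monotonicity, the hypothesis of (7) holds, and in particular $a_{t-1}\le K/\sqrt t$.

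If $a_{t-1}\le K/\sqrt{t+2}$, we are done. Otherwise $a_{t-1}>K/\sqrt{2t}$, and (6) and (7) give $a_{t-1}-a_t\ge c_3K^2t^{-3/2}$. For $K\ge1/c_3$, it follows that
$$a_t\le Kt^{-1/2}-Kt^{-3/2}\le K/\sqrt{t+2}.$$
This completes the induction. Now (7) bounds $E|R^{t-1}-Q|^2$ for every even $t$. Since $R^t=R^{t-1}$ for even $t$, the bound follows for all $T$.

After a history of length $t_0$, the updated population is still $B$-regular. The earlier reports add at most $2t_0$ to the first term in the decomposition of the histogram, which changes $c_2$ and $c_3$. Taking also $K\ge\sqrt{t_0+4}$ starts the induction. The rest is unchanged. QED.

### 9.4 Proof of Theorem 5

Put $\delta=T^{-1/4}/6$ and
$$Q^\pm=\tfrac1N(1\pm\delta,\ 1\mp\delta,\ 1,\dots,1).$$
Let $\pi$ be uniform on these two points. Type $\theta$ has prior log-odds $\theta$ in favor of $Q^+$, and $\theta$ has density $h(\theta)=\frac32\max(1-|\theta|,0)^2$. Density ratios are at most $e<B$, and all entries of $Q^\pm$ exceed $1/(2N)$. So the population is $B$-regular.

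Let $d=\log\frac{1+\delta}{1-\delta}\le3\delta$. An agent's type and observation affect her posterior belief only through
$$z=\theta+d\,(\mathbf 1_{o=1}-\mathbf 1_{o=2}).$$
With belief-based strategies, $\hat Q$ is thus a randomized function of $T$ values of $z$, which are independent given $Q$. Writing $h_1(z)=h(z-d)$ and $h_2(z)=h(z+d)$, their density under $Q^\pm$ is
$$f_\pm=\tfrac1N\big((1\pm\delta)h_1+(1\mp\delta)h_2+(N-2)h\big).$$
Pointwise, with $0/0=0$,
$$\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac{(f_+-f_-)^2}{f_++f_-}\le\frac{2\delta^2}N\cdot\frac{(h_1-h_2)^2}{h_1+h_2}\le2\delta^2\big(\sqrt{h_1}-\sqrt{h_2}\big)^2.$$
Since $\int((\sqrt h)')^2=3$, we have $\int(\sqrt{h_1}-\sqrt{h_2})^2\le3(2d)^2$. Hence
$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le216\,\delta^4=\frac1{6T}.$$

This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance [16, Section 2.4]. The two laws of $(z_1,\dots,z_T)$ therefore have total variation distance below $1/2$, so they share mass at least $1/2$.

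Every estimate satisfies $|\hat Q-Q^+|^2+|\hat Q-Q^-|^2\ge\frac12|Q^+-Q^-|^2$. Integrating over the shared mass gives
$$E|\hat Q-Q|^2\ge\tfrac18|Q^+-Q^-|^2=\frac{\delta^2}{N^2}=\frac1{36N^2\sqrt T}.$$
QED.
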